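# A fixed number of switch-affine neurons forces an almost logarithmic slow-down in on-line Turing simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann and Margenstern (1999) built a Turing universal network of nine switch-affine neurons, and attributed its slowness to the tag systems it simulates. We ask how much slow-down is caused merely by fixing the number of neurons. We consider on-line simulation of multitape Turing machines by switch-affine networks with rational weights and saturated-linear activation. For every $d$ and $\varepsilon>0$ there is a machine for which a network with $d$ analog neurons needs time $\Omega(t(\log t)^{1-\varepsilon})$ to simulate $t$ steps, however many Boolean neurons it has. If the analog neurons form a cascade, as in the nine-neuron network, the bound rises to $\Omega(t\log t/\log\log t)$. Using a recent tape reduction theorem, we show that one cascade network of twelve neurons attains the latter bound for all machines.

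*Keywords:* Recurrent neural networks; Universal computation; On-line simulation; Lower bounds; Kolmogorov complexity

## 1. Introduction

A universal device is judged by its size and by its speed. For recurrent neural networks these two measures have mostly been improved separately. This article shows that one has to be traded against the other.

A network consists of finitely many neurons with rational initial values, and a binary input line $I$. All neurons are updated together by

$$x_i:=\sigma(P_i(x,I)),\qquad \sigma(u)=\min(1,\max(0,u)),\tag{1}$$

where the polynomials $P_i$ have rational coefficients. Some neurons are *Boolean*, meaning that they only ever take the values 0 and 1. The others are *analog*. Following Siegelmann and Margenstern (1999), the network is *switch-affine* if every monomial has degree at most one in the analog neurons. First-order networks are a special case.

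We call a switch-affine network a *cascade* if its analog neurons can be numbered $x_1,\dots,x_d$ so that $P_i$ contains no analog $x_j$ with $j<i$. Connections to and from Boolean neurons are unrestricted.

Siegelmann and Sontag (1995) simulated every multitape Turing machine in linear time, by a network which grows with the number of tapes. Networks of fixed size are obtained by passing through a particular universal machine (Koiran, Cosnard, & Garzon, 1994; Indyk, 1995; Chung & Siegelmann, 2021). Siegelmann and Margenstern reached nine neurons, of which three are analog and form a cascade, by passing through tag systems. They warned that their network is therefore not equivalent to a Turing machine in complexity. Tag systems later turned out to lose only polynomial time (Woods & Neary, 2006).

One may thus wonder whether the whole loss is an accident of the construction. Can a fixed number of neurons keep pace with all Turing machines? We answer this for on-line simulation, in which each output is due before the next input arrives.

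**Theorem 1.** *For every $d\ge1$ and $\varepsilon>0$ there is a $k$ such that every switch-affine network with at most $d$ analog neurons which simulates $k$ pushdown stores on-line needs time $\Omega(t(\log t)^{1-\varepsilon})$.*

**Theorem 2.** *A cascade with $d\ge1$ analog neurons which simulates $d+1$ pushdown stores on-line needs time $\Omega(t\log t/\log\log t)$.*

In both theorems the rational weights and the number of Boolean neurons are arbitrary. The usual Cantor encoding keeps $d$ stores in $d$ uncoupled analog neurons in linear time, so the number $d+1$ is exact. The next result is a consequence of the tape reduction theorem quoted in Section 2.

**Theorem 3.** *There is a cascade of twelve neurons which simulates every multitape Turing machine on-line in time $O(t\log t/\log\log t)$. The machine is specified by the initial value of one neuron.*

Hence the optimal exponent of $\log t$ in the on-line slow-down of a universal network is 1. For cascades the optimal slow-down is $\Theta(\log t/\log\log t)$.

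Counting digits of precision cannot prove the lower bounds. Any number of stacks can be interleaved in the digits of one number, and every push or pop is then a Lipschitz function of that number. Nor do the known lower bounds for tapes apply. A head changes one cell, whereas an affine step may change all digits of a neuron, or add one neuron to another. The nine-neuron network uses exactly this ability to write at the far end of its tagged word.

Our proof shows that one real coordinate can supply the output of only one store, unless the network repeatedly reads the same information. A cascade is then taken apart one coordinate at a time. In a general network the coordinates have to move with the computation, and the moving coordinate system may itself hold data. We take it apart by the same method, repeatedly, on shorter and shorter time scales.

Section 2 defines on-line simulation and recalls what is known for tapes. Section 3 describes the universal network, and Section 4 proves the lower bounds.

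## 2. On-line simulation

Our Turing machines are deterministic, start with blank tapes, and communicate by *exchanges*. In an exchange the machine emits one bit and then receives one bit.

A network has two distinguished Boolean neurons $V$ and $F$. A step with $V=1$ is an exchange: the emitted bit is $F$, and $I$ carries the next input bit. At all other steps $I=0$. The network *simulates a machine on-line in time $T(t)$* if, on every input sequence, the exchanges which the machine makes within $t$ steps are made by the network, with the same emitted bits, within $T(t)$ steps.

By *$k$ pushdown stores* we mean the following machine. It receives, in a fixed number of exchanges, a command to push a given bit on store $i$ or to pop store $i$. It executes the command and uses one more exchange to report the popped bit, if any. The bit received in this last exchange is ignored, and we take it to be 0. A command takes $O(1)$ steps.

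Hennie and Stearns (1966) reduced any number of tapes to two in time $O(t\log t)$. Aanderaa (1974) proved that a tape cannot be removed in real time, and Paul (1982) that it cannot be removed on-line in linear time. A recent preprint (arXiv:2612.50605) shows that the on-line cost of reducing $k$ tapes to $p$, for $k>p\ge2$, is $\Theta(t\log t/\log\log t)$. This is the work closest to ours. We use its upper bound.

**Tape reduction theorem.** *Every multitape Turing machine can be simulated on-line by a machine with two tapes in time $O(t\log t/\log\log t)$.*

Only Theorem 3 depends on this statement. With the theorem of Hennie and Stearns in its place, the same network runs in time $O(t\log t)$.

Several ingredients of Section 4 have earlier sources. Varying the popping rates at every scale is also the device of the preprint. Summing an overlap over a tree of time intervals goes back to Aanderaa, and the use of incompressible data to Paul, Seiferas, and Simon (1981). Measuring information along a flag of subspaces is suggested by the entropy theory of Ledrappier and Young (1985). Eq. (4) is a form of the conservation law of Massey and Massey (2005).

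## 3. Turing machine simulation with twelve neurons

By the tape reduction theorem it suffices to simulate, with constant delay, a machine with two tapes. We may assume that the tapes are binary, with blank symbol 0. The analog neurons are four stacks $S_1,\dots,S_4$ and a program neuron $Q$. The Boolean neurons are $V$, $F$, the current program bit $E$, and a clock $C_1,\dots,C_4$.

### 3.1. Encodings

As in Siegelmann and Sontag (1995), a sequence $b_1b_2\dots$ of bits is stored as $S=\sum_i(2b_i+1)4^{-i}$. Its top bit is $\sigma(4S-2)$. There are sixteen instructions, with $1\le i\le4$ and $j=1,2$:

- $\mathrm{load}_i$ copies the top bit of $S_i$ to $F$.
- $\mathrm{push}_i$ pushes $F$ on $S_i$.
- $\mathrm{pop}_i$ pops $S_i$, and is used only when its top bit equals $F$.
- $\mathrm{nand}$ replaces $F$ by the negated conjunction of $F$ and the top bit of $S_1$.
- $\mathrm{move}_j$ transfers a top bit 0 from $S_{2j}$ to $S_{2j-1}$ if $F=1$.
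- $\mathrm{exch}$ causes an exchange if the top bit of $S_1$ is 1. The received bit goes to $F$.

Number them from 0 to 15, giving exch the number 0. Instruction $r$ is written as the 16-bit word whose only 1 is in position $r$. A program is a finite list of instructions, not beginning with exch, repeated forever. Its code is rational, and is the initial value of $Q$. The stacks start at $1/3$, the code of $000\dots$, and the Boolean neurons start at 0.

The clock counts modulo 16, by multilinear polynomials in $C_1,\dots,C_4$. Let $\langle r\rangle$ be $E$ times the multilinear polynomial indicating that the clock shows $r$. Put $\mu_i=(1-3S_i)/4$ for odd $i$ and $\mu_i=3S_i-1$ for even $i$. The remaining updates are

$$\begin{aligned}
S_i&:=\sigma\big[S_i+\langle\mathrm{pop}_i\rangle(3S_i-1-2F)+\tfrac14\langle\mathrm{push}_i\rangle(1+2F-3S_i)+\langle\mathrm{move}_{\lceil i/2\rceil}\rangle F\mu_i\big],\\
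Q&:=\sigma[4Q-1-2E],\\
E&:=\sigma[16Q-6-8E],\\
F&:=\sigma\big[F+\textstyle\sum_i\langle\mathrm{load}_i\rangle(4S_i-2-F)+\langle\mathrm{nand}\rangle(1+F-4FS_1)+V(I-F)\big],\\
V&:=\sigma[\langle\mathrm{exch}\rangle(4S_1-2)].
\end{aligned}$$

By induction $E$ is always the top bit of $Q$, and one instruction is executed in every sixteen steps. An exchange takes place in the step after exch, when $E=0$. No analog neuron occurs in the equation of another, so the network is a cascade.

### 3.2. Computational cycles

Call a bit *accessible* if it is a fixed Boolean function of a bounded number of top bits of the stacks. The instructions load, pop and push carry bits between stacks, so they can copy any bit of bounded depth. Since nand is a complete connective, a fixed list of instructions can put any accessible bit in $F$ and leave the stacks as they were. Likewise it can replace a fixed number of top bits of each stack by a fixed number of accessible bits.

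The part of tape $j$ to the left of its head is kept in $S_{2j-1}$ and the rest in $S_{2j}$. The control state is kept on top of $S_1$, the initial state being coded by zeros. One pass through the program simulates one step, in three stages.

1. Push on $S_1$ the bit telling whether the step is an exchange. Put the bit to be emitted in $F$, execute exch, and push $F$ on $S_1$.
2. Push a marker 1 on every stack, and then two zeros on each of $S_2$ and $S_4$. If head $j$ is to move by $\delta_j\in\{-1,0,1\}$, execute $\mathrm{move}_j$ twice, with $F=1$ exactly $\delta_j+1$ times. The markers keep the old top bits accessible.
3. The number of bits gained by each stack now differs from the required gain by a constant. A replacement of top bits therefore produces the next configuration.

This proves Theorem 3. *Q.E.D.*

## 4. The lower bounds

Fix a switch-affine network with $d$ analog neurons which simulates $k$ stores, and fix an integer $q\ge1$. Constants may depend on these data. Logarithms are binary and norms are Euclidean.

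### 4.1. The input sequences

For large $t$, let $h$ be the largest $q$th power with $h^{20h}\le t$. Then $h=\Theta(\log t/\log\log t)$. Put $b=h^{10}$ and $n_0=\lfloor t/b^h\rfloor$. Decreasing $t$ by a factor of at most 2, we assume $t=n_0b^h$, so that $b^h\le\sqrt t\le n_0$.

Take the complete ordered $b$-ary tree of height $h$. Leaves have level 0, and a node of level $j$ has *size* $n_0b^j$. The sizes on each level add up to $t$. For every internal node $J$ and store $i$, choose $\xi_J^i$ independently and uniformly from $\{0,\dots,\lfloor n_0/h^2\rfloor\}$.

The commands first push an incompressible word of length $2t$ on each store. Then, for each leaf from left to right and for $i=1,\dots,k$, they pop store $i$ exactly

$$n_0+\sum_{J\text{ above the leaf}}\xi^i_J$$

times. Let $Y_J^i$ be the word popped from store $i$ at the leaves under $J$. If $J$ has size $n$, then

$$n\le|Y^i_J|\le(1+1/h)n.$$

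There are $O(t)$ commands in all. Let $T$ be the number of steps which the network spends on the pops. We seek a choice of the $\xi^i_J$ for which $T$ is large, so we may assume that $T\le ht$ for every choice.

The *span* of $J$ consists of the network steps after the last exchange of the preceding command, up to and including the last exchange of the commands of $J$. The *symbol* of a step records the input bit, the Boolean neurons, and which of the three linear pieces of $\sigma$ each analog neuron uses. There are finitely many symbols. Let $\Pi_J$ be the word of symbols on the span of $J$. It determines every $Y_J^i$.

We write $K(\alpha\mid\gamma)$ for conditional prefix Kolmogorov complexity. All our words have length $t^{O(1)}$, so the chain rule

$$K(\alpha,\alpha'\mid\gamma)=K(\alpha\mid\gamma)+K(\alpha'\mid\alpha,\gamma)+O(\log t)$$

applies (Li & Vitányi, 2008). We say that $\alpha$ is *computed from* $\gamma$ if $K(\alpha\mid\gamma)=O(\log t)$. Thus a bounded number of integers of magnitude $t^{O(1)}$ may always be supplied as advice.

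The signs $\lesssim$ and $\approx$ allow an additive error of $(\log t)^{O(1)}$ for each node involved. The tree has at most $2\sqrt t$ nodes, so these errors amount to $o(t/h)$ in total.

### 4.2. Registers

A *register of level $r$* is a sequence of rational vectors $z_\tau$ of norm at most 1. It is given separately on the span of each node of level $r$, and there it satisfies

$$z_{\tau+1}=2^{\eta_\tau}A(\pi_\tau)z_\tau .$$

Here $\pi_\tau$ is the symbol of step $\tau$, the $A(\pi)$ are fixed rational matrices of norm at most 1, and the *exponents* $\eta_\tau$ are nonnegative integers.

Once its symbol is known, a step is affine in the analog neurons. Hence

$$\mathbf x=(x_1,\dots,x_d,1)/(d+1)$$

is a register of level $h$ with a constant exponent $\beta\ge1$. We take $\beta$ so large that $2^\beta$ is also a Lipschitz constant for update (1) on the unit cube of all neurons.

Each of the two proofs will use a family of registers which contains $\mathbf x$ and whose exponents add up to $O(hT)=O(h^2t)$. The *load* of a node is the sum of the exponents of the family over its span. A node is *heavy* if it, or one of its ancestors, has load greater than $h^3$ times its own size. Otherwise it is *light*. The maximal heavy nodes have disjoint spans, so the heavy nodes of any level have total size $O(t/h)$.

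Let $B$ be a tuple of registers of the family, all of level at least that of a node $J$ of size $n$. If $J$ is light, let $B_J$ be the list of their values at the start of $J$, truncated to $3h^3n$ binary places. If $J$ is heavy, let $B_J$ be empty.

For a fixed internal node $J$ we denote its children by $J_1,\dots,J_b$ and their size by $m=n/b$. We write $\Pi_a$ for $\Pi_{J_a}$ and $\Pi_{<a}$ for $\Pi_1\cdots\Pi_{a-1}$, and similarly for $Y^i$.

**Lemma 1.** *$B_{J_a}$ is computed from $B_J$ and $\Pi_{<a}$.*

*Proof.* We may assume that $J_a$, and hence $J$, is light. Between the start of $J$ and the start of $J_a$, a register is multiplied by a matrix $G_a$ of norm at most $2^{h^3n}$. This matrix is computed from $\Pi_{<a}$, with the sum of the exponents as advice. Applying it to the truncated value gives an error of $O(2^{-2h^3n})$, which is below $2^{-3h^3m}$. A bounded number of further bits settles the truncation. ∎

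Let $Y^0_J$ be the empty word. For $0\le i\le k$ define the *potential* and the *defect*

$$\Phi^i_B(J)=K(\Pi_J\mid B_J,Y^i_J),\qquad \Delta^i_B(J)=\sum_a\Phi^i_B(J_a)-\Phi^i_B(J).$$

Lemma 1 and the chain rule give $\Delta^i_B(J)\gtrsim0$. Let $\Phi_B(j)$ and $\Delta_B(j)$ denote the sums over all $i$ and all nodes of level $j$. Then

$$\Delta_B(j)=\Phi_B(j-1)-\Phi_B(j)\gtrsim0,\qquad \Phi_B(0)=O(T).\tag{2}$$

We measure what $B$ does not know about the coming output by

$$\kappa_B(j)=\sum_{J\text{ of level }j}\ \sum_{i=1}^kK(Y^i_J\mid B_J).$$

**Lemma 2.** *If $K(B_J)=O(\log t)$ for all nodes of level $j$, then $\kappa_B(j)\gtrsim kt$. If $B$ contains $\mathbf x$, then $\kappa_B(j)=O(t/h)$.*

*Proof.* Each $Y^i_J$ is, up to reversal, a factor of an incompressible word. Hence $K(Y_J^i)\gtrsim n$, which gives the first claim.

The second claim is the linear precision argument of Siegelmann and Sontag (1994). The span of a light node has at most $h^3n/\beta$ steps. Its commands and its initial Boolean values can be described in $O((n/n_0)\log t)$ bits. Run the network from the approximate state given by $B_J$, rounding $V$ and $F$ to recognize the exchanges. The error stays within $O(2^{-2h^3n})$, so the run yields $Y^i_J$. Light nodes thus contribute $O(\sqrt t\log t)$, and heavy nodes contribute $O(t/h)$. ∎

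### 4.3. One coordinate supplies one store

We call $Z=(B,z)$ a *simple extension* of $B$ if at all times

$$z=f+yv,\qquad |y|\le2,$$

where $y$ is a scalar and the following conditions hold.

- The vectors $f$ and $v$ have norm at most 1, and are fixed functions of the current value of $B$.
- A fixed algorithm finds $f$ and $v$ to within $O(2^{-\ell})$ from $\ell$ binary places of $B$.
- Either $|v|\ge1/2$, or $v=0$ and $y=0$.

Fix a simple extension and a light internal node $J$, and take $f,v,y$ at the start of $J$. Write $y[s]=\lfloor2^sy\rfloor$, and let $w=3h^3m$ be the precision used at light children. With $G_a$ the matrix of Lemma 1 for the register $z$, let $s_a$ be the largest multiple of $w$ such that

$$2^{s_a}\le\max(1,|G_1v|,\dots,|G_av|).$$

Then $0\le s_1\le\dots\le s_b\le h^3n$. The number $s_a$ plays the part of a head position on the digits of $y$. The information about the next output of store $i$ which lies just ahead of this position is

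$$u^i_a=K(Y^i_a\mid B_J,y[s_a],Y^i_{<a})-K(Y^i_a\mid B_J,y[s_a+2w],Y^i_{<a}).$$

**Lemma 3.** *For $1\le i\le k$,*

$$K(Y^i_J\mid B_J)-K(Y^i_J\mid Z_J)\lesssim\sum_au^i_a+\Delta^i_B(J)+\Delta^0_Z(J).$$

*Proof.* We omit the superscript of $Y^i$. All computations and complexities in this proof are conditional on $B_J$. Put $y_a=y[s_a+2w]$ for $a\le b$, and $y_{b+1}=Z_J$. We need three facts.

(a) *$y[s_a]$ is computed from $\Pi_{<a}$.* This is trivial if $s_a=0$. Otherwise $|G_{a'}v|\ge2^{s_a}$ for some $a'\le a$. The register stays in the unit ball, so $|G_{a'}f+yG_{a'}v|\le1$. Both $G_{a'}f$ and $G_{a'}v$ are known to within $O(2^{-2h^3n})$. This confines $y$ to a known interval of length $O(2^{-s_a})$.

(b) *$Z_{J_a}$ is computed from $y_a$ and $\Pi_{<a}$.* Since $|G_av|<2^{s_a+w}$, these data give $G_af+yG_av$ to within $O(2^{-w})$. Lemma 1 supplies $B_{J_a}$.

(c) *$y_a$ is computed from $y_{a+1}$.* For $a<b$ this follows from $s_a\le s_{a+1}$. For $a=b$, note that $s_b+2w\le2h^3n$, and that $y=\langle z-f,v\rangle/|v|^2$ unless $v=0$.

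Using (a), then the chain rule, and then Lemma 1, we obtain

$$\begin{aligned}
\sum_aK(Y_a\mid y[s_a],Y_{<a})&\gtrsim\sum_aK(Y_a\mid\Pi_{<a})\\
&\approx K(\Pi_J)-\sum_aK(\Pi_a\mid Y_a,\Pi_{<a})\\
&\gtrsim K(Y_J)+\Phi^i_B(J)-\sum_a\Phi^i_B(J_a)\\
&=K(Y_J)-\Delta^i_B(J).
\end{aligned}\tag{3}$$

Next let $U$ stand for either $Y$ or $\Pi$. The chain rule, a shift of the summation index, and (c) give

$$\begin{aligned}
\sum_aK(U_a\mid y_a,U_{<a})-K(U_J\mid Z_J)&\approx\sum_a\big[K(U_{\le a}\mid y_a)-K(U_{\le a}\mid y_{a+1})\big]\\
&\approx\sum_a\big[K(y_{a+1}\mid y_a)-K(y_{a+1}\mid y_a,U_{\le a})\big].
\end{aligned}\tag{4}$$

Since $Y_{\le a}$ is computed from $\Pi_{\le a}$, the last sum for $Y$ is $\lesssim$ the last sum for $\Pi$. For $U=\Pi$ the left side is $\lesssim\Delta_Z^0(J)$, by (b). Hence

$$\sum_aK(Y_a\mid y_a,Y_{<a})\lesssim K(Y_J\mid Z_J)+\Delta^0_Z(J).$$

Subtracting this from (3) proves the lemma. ∎

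The position $s_a$ is the same for all stores. The random rates will make it unlikely that this position suits two of them.

Our registers may depend on the later course of the computation, but only slightly. Call an extension used at level $j$ *causal* if, once the commands before a node $J$ of that level are fixed, its registers have only $O(1)$ possible values at the start of $J$.

**Lemma 4.** *Suppose that $O(1)$ causal simple extensions are used at each level $j=1,\dots,h$. Then the $\xi^i_J$ can be chosen so that each of these extensions satisfies, at its level,*

$$\kappa_B(j)-\kappa_Z(j)\le t+O(t/h)+\Delta_B(j)+k\Delta_Z(j).\tag{5}$$

*Proof.* Consider one extension and a light node $J$. Let $W^i$ consist of the top $2n$ bits of store $i$ at the start of $J$, or of all its bits if fewer remain. Cut $W^i$ into blocks of length $m$, the last possibly shorter. For each multiple $s$ of $w$ in $[0,h^3n]$ put

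$$\psi_{i,s}(p)=K(W^i_{\le p}\mid B_J,y[s])-K(W^i_{\le p}\mid B_J,y[s+2w]).$$

By the chain rule,

$$\psi_{i,s}(p)\approx K(y[s+2w]\mid B_J,y[s])-K(y[s+2w]\mid B_J,y[s],W^i_{\le p}).$$

So, up to the permitted errors, $\psi_{i,s}$ is nondecreasing and lies between 0 and $2w$. Its increment over a block is the drop in the complexity of that block, given $B_J$ and the earlier blocks, when $y[s]$ is replaced by $y[s+2w]$. For a fixed block these increments form two telescoping sums over $s$, whose total is $\lesssim2m$.

Say that a block is *linked* to $s$ if this increment is at least $m/h$. Since $m\ge\sqrt t$, the errors are negligible. Thus a block is linked to at most $3h$ values of $s$, and each $s$ is linked to at most $7h^4$ blocks of each store.

The word $Y^i_a$ meets at most three blocks, and $u_a^i$ is approximately the increment of $\psi_{i,s_a}$ over the positions of $Y^i_a$. If none of these blocks is linked to $s_a$, then $u^i_a\lesssim3m/h$. In any case $u^i_a\lesssim(1+1/h)m$.

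Call $J_a$ a *collision* if, for some $i\ne i'$, the words $Y^i_a$ and $Y^{i'}_a$ meet blocks linked to a common $s$. The preceding bounds give

$$\sum_iu^i_a\le\begin{cases}O(m)&\text{if }J_a\text{ is a collision},\\ m+O(m/h)&\text{otherwise.}\end{cases}\tag{6}$$

To estimate the probability of a collision, fix $i\neq i'$ and all random choices except $\xi^{i'}_J$. This fixes the commands before $J$ and the position of $Y^i_a$. By causality there are only $O(1)$ possible systems of links. Over all of them, only $O(h^5)$ blocks of store $i'$ share a linked value with a block met by $Y^i_a$.

The word $Y^{i'}_a$ begins at position

$$(a-1)(m/n_0)\,\xi^{i'}_J+\text{constant}.$$

It can meet a given block only if this position lies in a given interval of length $3m$. For $a\ge2$ this allows at most $3n_0/(a-1)+1$ values of $\xi_J^{i'}$, out of more than $n_0/h^2$. As $a\le n_0$, the probability that $J$ is light and $J_a$ is a collision is $O(h^7/a)$.

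The expected number of collisions among the children of $J$ is therefore $O(h^7\log b)=O(b/h^2)$. Summed over all nodes, levels and extensions, the expected total size of the collisions is $O(t/h)$. Choose the $\xi_J^i$ so that the total does not exceed its expectation.

Now sum Lemma 3 over the stores and the light nodes of level $j$, and apply (6). Heavy nodes contribute nothing to the left side of (5), and all omitted defects are $\gtrsim0$. ∎

### 4.4. Cascades

Take $q=1$ and $k=d+1$. In a cascade the matrices of $\mathbf x$ are upper triangular. Hence, for $1\le c\le d$,

$$z^c=(x_c,\dots,x_d,1)/(d+1)$$

is a register of level $h$ with exponent $\beta$. These registers form our family.

Starting from the empty tuple, add $z^d,z^{d-1},\dots,z^1=\mathbf x$ in this order. Each addition is a causal simple extension, with $v$ the first unit vector and $y=x_c/(d+1)$.

By Lemma 2 these $d$ extensions lower $\kappa(j)$ by at least $(d+1)t-O(t/h)$. By Lemma 4, the defects of the $d+1$ tuples therefore add up to $\Omega(t)$ at every level $j\ge1$. By (2), their sum over all levels is $O(T)$. Thus $T=\Omega(ht)$, which proves Theorem 2. *Q.E.D.*

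### 4.5. Arbitrary networks

The matrices of a general network need not preserve any flag of subspaces. We shall transport a flag along the computation and record it in new registers.

#### 4.5.1. Frames

Let $z$ be a register of dimension $D$ and level $r$, with matrices $A(\pi)$, and let $r'\le r$. On the span of a node of level $r'$, let $A_\tau$ be the product of these matrices from the start of the span to time $\tau$. The vector $z_\tau$ lies in the image of $A_\tau$.

Order the standard basis as $e_1,\dots,e_D$ so that, at every time $\tau$ in the span, $A_\tau e_1,\dots,A_\tau e_\rho$ is a basis of this image, where $\rho$ is the rank of $A_\tau$. Such an order exists because columns which are independent at one time were independent at all earlier times. One chooses independent columns at the end of the span and extends the choice going backwards.

For $1\le c\le D$ let $\omega_c$ be the exterior product

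$$A_\tau e_1\wedge\dots\wedge A_\tau e_c,\tag{7}$$

multiplied, unless it is zero, by the power of 2 which brings its norm into $(1/2,1]$. We call $(\omega_1,\dots,\omega_D)$ the *frame of $z$ at level $r'$*, and put $\omega_0=1$.

Each $\omega_c$ is a register of level $r'$. Its matrices are the $c$th exterior powers of the $A(\pi)$, which have norm at most 1. Its exponents are nonnegative because the norm of (7) never increases, and we take them to be 0 once (7) vanishes.

Let $L$ be a common denominator of the entries of the $A(\pi)$. After $\ell$ steps the vector (7) is either zero or of norm at least $L^{-c\ell}$. Hence the exponents of $\omega_c$ add up to $O(T)$ over all spans.

The product $z\wedge\omega_c$ is also a register of level $r'$. Its exponents are the sums of those of its two factors.

**Lemma 5.** *Starting from any tuple which contains the frame, the successive additions of $z\wedge\omega_{D-1},\dots,z\wedge\omega_0=z$ are $D$ simple extensions.*

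*Proof.* When $z\wedge\omega_{c-1}$ is added, $z\wedge\omega_c$ is already available (for $c=D$ it is zero).

Suppose that $\omega_c\ne0$. Let $z^\perp$ be the component of $z$ orthogonal to $A_\tau e_1,\dots,A_\tau e_c$. For every vector $e$,

$$\langle z^\perp,e\rangle=\langle z\wedge\omega_c,\ e\wedge\omega_c\rangle/|\omega_c|^2 .$$

As $|\omega_c|>1/2$, this gives $z^\perp$ from the available registers with the loss of $O(1)$ binary places. The product $(z-z^\perp)\wedge\omega_{c-1}$ is a multiple of $\omega_c$ and has norm at most 1. Therefore

$$z\wedge\omega_{c-1}=z^\perp\wedge\omega_{c-1}+y\,\omega_c,\qquad|y|\le2,$$

and we take $f=z^\perp\wedge\omega_{c-1}$ and $v=\omega_c$.

Suppose that $\omega_c=0$, a case which is recognized from $O(1)$ binary places. Then $A_\tau$ has rank less than $c$. The $c$ factors of $z\wedge\omega_{c-1}$ all lie in its image, so this product is zero. We take $f=v=0$ and $y=0$. ∎

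#### 4.5.2. Frames of frames

A frame started at the current node knows nothing about the stores. But if we start a new frame at every level, the defects no longer telescope. A frame started at the root has telescoping defects, but it may have absorbed the contents of the stores. We pass from one extreme to the other in $q$ generations.

Write $h=R^q$. For $1\le j\le h$ and $0\le g\le q$, let $j_g$ be the least multiple of $R^{q-g}$ which is at least $j$. Thus

$$h=j_0\ge j_1\ge\dots\ge j_q=j .$$

At level $j$ we use the following tuples. Let $X_0=(\mathbf x)$, and let $X_{g+1}$ consist of the frames at level $j_{g+1}$ of all registers of $X_g$. Let $D_g$ be the sum of the dimensions of the registers of $X_g$. By Lemma 5, a chain of $D_g$ simple extensions leads from $X_{g+1}$ to a tuple containing $X_g$. We call it *chain $g$*.

The numbers $D_g$ depend only on $d$ and $g$. We choose

$$k=D_0+\dots+D_{q-1}+1 .$$

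Our family consists of the registers of all chains for all $j$. It has $O(h)$ members, each with exponent sum $O(T)$, as Section 4.2 requires. The extensions are causal: their values at the start of $J$ are determined by the earlier computation and by $O(1)$ orderings of standard bases.

At the start of a node of level $j$, the registers of $X_q$ are exterior products of standard basis vectors. Lemma 2 therefore gives

$$\kappa_{X_q}(j)\gtrsim kt,\qquad\kappa_{X_0}(j)=O(t/h).$$

Apply Lemma 4 along chains $q-1,\dots,0$. At the end of chain $g$ discard all registers outside $X_g$. Up to the permitted error, this cannot lower $\kappa$. There are only $k-1$ extensions in all, so for every level $j\geq 1$

$$\sum_{g<q}\ \sum_{B\text{ in chain }g}\Delta_B(j)=\Omega(t).\tag{8}$$

#### 4.5.3. Summing the defects

Fix $g<q$ and a position in chain $g$. We claim that the defects of the tuples in this position add up to $O(RT)$ over all levels.

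Divide the levels into *long bands* $(r-R^{q-g},r]$, where $r$ is a multiple of $R^{q-g}$. Divide each of these into $R$ *short bands* $(r'-R^{q-g-1},r']$. On a short band the numbers $j_0,\dots,j_{g+1}$ are constant, with $j_g=r$ and $j_{g+1}=r'$. The tuple $B$ is therefore the same throughout the band, and by (2) its defects there add up to

$$\Phi_B(r'-R^{q-g-1})-\Phi_B(r').$$

Dropping the condition $B$, and using (2) for the empty tuple, shows that the first term is $\lesssim\Phi_\emptyset(r-R^{q-g})$. If $g=0$ there is only one long band, and the claim follows from $\Phi_B(r')\ge0$.

Let $g\ge1$. Let $H$ be a node of level $r$, and let $J$ range over its descendants of level $r'$. The registers of $X_g$ start from products of basis vectors at the beginning of $H$, and their frames do so at the beginning of $J$. Hence $B_J$ is computed from the part of $\Pi_H$ which precedes $J$. By the chain rule,

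$$K(\Pi_H\mid Y^i_H)\lesssim\sum_JK(\Pi_J\mid B_J,Y^i_J).$$

Summing over $H$ and $i$ gives $\Phi_\emptyset(r)\lesssim\Phi_B(r')$. So the defects on each short band add up to

$$\lesssim\Phi_\emptyset(r-R^{q-g})-\Phi_\emptyset(r).$$

A long band contains $R$ short bands, and these differences telescope over the long bands. The total is $\lesssim R\,\Phi_\emptyset(0)=O(RT)$, as claimed.

There are $O(1)$ positions in the chains. Summing (8) over the $h$ levels therefore gives $ht=O(RT)$, that is,

$$T=\Omega\big(t\,h^{1-1/q}\big)=\Omega\Big(t\big(\log t/\log\log t\big)^{1-1/q}\Big).$$

Take $q>1/\varepsilon$. The number $k$ then depends only on $d$ and $\varepsilon$, and a network with fewer than $d$ analog neurons can be padded with idle ones. This proves Theorem 1. *Q.E.D.*

We do not know whether a network of fixed size which is not a cascade can have slow-down $o(\log t/\log\log t)$ for all machines. Theorem 1 shows that it cannot save a fixed power of $\log t$. The proofs do not cover off-line simulation, or neurons which multiply two analog values.
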